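# Optimal Rates for Transelliptical Graphical Models under a Sign-Variance Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a sparse latent concentration matrix $\Theta$ from transelliptical data. Liu, Han and Zhang (2013) obtained the spectral norm rate $s(M^2\lambda)^{1-q}$, where $\lambda=\sqrt{(\log d)/n}$, $s$ measures $\ell_q$ sparsity, and $M$ bounds the matrix $\ell_1$ norm of $\Theta$. We improve this rate to $s(K\nu\lambda)^{1-q}$. Here $K$ is the spectral norm of $\Theta$, and $\nu^2$ is the largest diagonal entry of $\Theta T\Theta$, with $T$ the Kendall's tau matrix. Both $K$ and $\nu$ are at most $M$, and both can stay bounded while $M$ and the condition number diverge. The estimator solves a convex program whose tuning involves no unknown quantity. A studentized version recovers the graph under a weaker signal condition than before. We also prove a minimax lower bound that matches the new rate in both factors over a range of parameters. In particular, the factor $M^2$ is optimal over the original parameter class, although it is not optimal for Gaussian data.

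**Keywords:** High dimensional statistics; Transelliptical family; Graphical models; Kendall's tau; Minimax lower bound.

## 1 Introduction

We observe $n$ independent copies of a random vector $X\in\mathbb R^d$ that becomes elliptical, with latent correlation matrix $\Sigma$, after unknown increasing transformations of its coordinates. We want to estimate $\Theta=\Sigma^{-1}$ and the graph $G$ of its nonzero entries. Write $\lambda=\sqrt{(\log d)/n}$, $M=\|\Theta\|_1$ and $K=\|\Theta\|_2$. Suppose that $\max_j\sum_i|\Theta_{ij}|^q\le s$ for some $0\le q<1$.

For Gaussian data, the CLIME estimator of Cai, Liu and Luo (2011) has spectral norm error of order $s(M^2\lambda)^{1-q}$. Cai, Liu and Zhou (2016) show that the minimax rate is $s(M\lambda)^{1-q}$ when the condition number is bounded and the variances are unrestricted. Sun and Zhang (2013) remove $M$ when the spectrum is bounded.

For nonparanormal data, rank-based methods go back to Liu et al. (2012) and Xue and Zou (2012). Wu, Wang and Liu (2021) obtain the CLIME rate with a Lasso-type method. Zhao (2026) removes the dependence on $\ell_1$ norms by using normal scores, which rely on the copula being Gaussian.

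For the whole transelliptical family, Liu, Han and Zhang (2013, Theorem 5.2) attain the rate $s(M^2\lambda)^{1-q}$. They recover the graph when the nonzero entries exceed a multiple of $M^2\lambda$, using a threshold that depends on $M$. The closest later results are the following two. For $q=0$ and bounded $K$, Zhao and Liu (2014) obtain the rate $sM\lambda$ with a calibrated estimator based on Kendall's tau. Barber and Kolar (2018) estimate a single entry at the root-$n$ rate with $M$ unbounded, but they require a bounded condition number.

In this paper we show that the noise in the $j$th column $\theta_j$ is governed by $\nu_j=(\theta_j^TT\theta_j)^{1/2}$, a quantity that can be estimated from the data. With $\nu=\max_j\nu_j$, our results are as follows.

1. A self-tuned estimator attains the rate $s(K\nu\lambda)^{1-q}$ whenever this number is below a small constant. It attains $s(KM\lambda)^{1-q}$ in all cases. Nothing is assumed about $\|\Sigma\|_2$.
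2. A data-driven threshold recovers the graph at a signal level that is never larger in order than $M^2\lambda$, and can be smaller by a factor of $s$.
3. The product $K\nu$ is minimax optimal in a range that includes both $\nu\asymp K$ and $\nu\gg K$. So $M$ cannot simply be replaced by $K$ in the theorem of Liu, Han and Zhang.

Section 2 fixes notation. Section 3 introduces the new scales and the variance inequality behind the upper bounds. Section 4 defines the estimators, Section 5 states the main theorems, and Section 6 discusses what remains open. The appendix contains the proofs.

## 2 Background

For a matrix $A$, let $\|A\|_1$ be its largest absolute column sum, $\|A\|_2$ its spectral norm, and $\|A\|_{\max}$ its largest absolute entry. We write $\circ$ for the entrywise product and $\preceq$ for the semidefinite order. Absolute values and trigonometric functions act entrywise, and $0^0=0$. The letters $c$ and $C$ denote positive numerical constants that may change between occurrences. We assume $n,d\ge2$ and $\lambda\le1$.

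### 2.1 Transelliptical Distributions

We write $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ if the $f_j$ are strictly increasing and
$$(f_1(X_1),\dots,f_d(X_d))^T\overset d=\xi\,\Sigma^{1/2}U.$$
Here $\Sigma$ is a positive definite correlation matrix, $U$ is uniform on the unit sphere, and $\xi>0$ is independent of $U$.

Let $X'$ be an independent copy of $X$ and put $\varepsilon=\operatorname{sign}(X-X')$. The difference of the two latent vectors is again elliptical with matrix $\Sigma$ (Liu, Han and Zhang, 2013, Theorem 3.13 and its proof). Hence $\varepsilon\overset d=\operatorname{sign}(Y)$ with $Y\sim N_d(0,\Sigma)$, and
$$T:=\mathbb E\,\varepsilon\varepsilon^T=\tfrac2\pi\arcsin\Sigma .$$

### 2.2 Kendall's Tau

For an even function $g$ on $\{\pm1\}^d$, let $\mathbb U_ng$ be the average of $g(\operatorname{sign}(x_i-x_{i'}))$ over all pairs of observations $i<i'$. Put $\|g\|=(\mathbb Eg(\varepsilon)^2)^{1/2}$ and $\|g\|_n=(\mathbb U_ng^2)^{1/2}$. We use the matrices
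$$\widehat T=\mathbb U_n\varepsilon\varepsilon^T,\qquad \widehat S=\sin(\tfrac\pi2\widehat T),\qquad W=\cos(\tfrac\pi2T),\qquad \widehat W=\cos(\tfrac\pi2\widehat T).$$
The matrix $\widehat T$ is positive semidefinite, and $W_{ik}=(1-\Sigma_{ik}^2)^{1/2}$.

## 3 Sign Scales of Transelliptical Graphical Models

### 3.1 Definition of the Scales

**Definition 3.1.** For a vector $u\in\mathbb R^d$ with support $J$, let
$$\nu(u)^2=u^TTu,\qquad \omega(u)^2=\inf\Big\{\sum_{i\in J}p_iu_i^2:\ \Sigma_{J,J}\preceq\operatorname{diag}(p_i)_{i\in J}\Big\}.$$
For the columns of $\Theta$, put $\nu_j=\nu(\theta_j)$, $\omega_j=\omega(\theta_j)$ and $\nu=\max_j\nu_j$.

**Lemma 3.2.** *The following hold for every $j$.*

1. *$\nu_j^2\ge\frac2\pi\Theta_{jj}\ge\frac2\pi$, and $\|\theta_j\|_2^2\le\frac\pi2\|\Theta\|_2\nu_j^2$.*
2. *$\nu_j\le\omega_j\le\min\{\|\theta_j\|_1,\ \|\Sigma\|_2^{1/2}\|\theta_j\|_2\}$.*
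3. *If changing the signs of some variables makes all off-diagonal entries of $\Theta$ nonpositive, then $\omega_j\le2\Theta_{jj}$. This applies whenever $G$ is a forest.*

### 3.2 Variance of the Linearized Estimator

To first order, $u^T(\widehat S-\Sigma)v$ equals $\frac\pi2(\mathbb U_n-\mathbb E)g_{u,v}$, where
$$g_{u,v}(\varepsilon)=\sum_{i,k}u_iv_kW_{ik}\varepsilon_i\varepsilon_k .$$
Barber and Kolar (2018) control this kernel through the condition number. The next lemma holds for every $\Sigma$. Its first inequality says that the weights $W_{ik}$ preserve whatever cancellation occurs in $v^T\varepsilon$.

**Lemma 3.3.** *For all $u,v\in\mathbb R^d$,*
$$\|g_{u,v}\|\le3\|u\|_1\,\nu(v)\qquad\text{and}\qquad\|g_{u,v}\|\le11\,\omega(u)\,\omega(v).$$

## 4 Parameter and Graph Estimation

The procedures below use two numerical constants $A_1$ and $A_2$, which are fixed in the proofs.

### 4.1 Sign-Scaled CLIME Estimator

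Define the norm $\rho(\beta)=(\beta^T\widehat T\beta)^{1/2}+\lambda\|\beta\|_1$. For each $j$, solve the second-order cone program
$$(\widehat\beta_j,\widehat\nu_j)\in\arg\min_{\beta,\tau}\Big\{\|\beta\|_1+\frac\tau4:\ \ \|\widehat S\beta-e_j\|_\infty\le A_1\lambda\tau,\ \ \rho(\beta)\le\tau\Big\}.\tag{4.1}$$
Let $\widehat B=(\widehat\beta_1,\dots,\widehat\beta_d)$. As in Yuan (2010), let $\widehat\Theta$ be a symmetric matrix nearest to $\widehat B$ in $\|\cdot\|_1$.

The auxiliary variable $\tau$ is a device of Gautier and Tsybakov (2011). Zhao and Liu (2014) use it with the $\ell_1$ norm in the place of $\rho$. The choice of $\rho$ is what is new in (4.1).

### 4.2 Studentized Graph Estimator

We correct the bias as in Janková and van de Geer (2015), and studentize with a plug-in kernel as in Barber and Kolar (2018). Let
$$\widetilde\Theta=\widehat B+\widehat B^T-\widehat B^T\widehat S\widehat B,\qquad \widehat\sigma_{ab}=\Big\|\sum_{i,k}\widehat B_{ia}\widehat B_{kb}\widehat W_{ik}\varepsilon_i\varepsilon_k\Big\|_n .$$
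The graph $\widehat G$ joins distinct vertices $a$ and $b$ when
$$|\widetilde\Theta_{ab}|>A_2\lambda\,(\widehat\sigma_{ab}+\widehat\nu_a\widehat\nu_b).\tag{4.2}$$

## 5 Theoretical Properties

For $0\le q<1$ and positive $s,K,V$, define
$$\mathcal T(q,s,K,V)=\Big\{\Theta:\ \max_j\sum_i|\Theta_{ij}|^q\le s,\ \ \|\Theta\|_2\le K,\ \ \nu\le V\Big\},\qquad r_n=s(KV\lambda)^{1-q},$$
where $\Theta$ ranges over inverse correlation matrices. Let $\mathcal S(q,s,K,V)$ be the subclass on which $\|\Theta\|_1\le V$. The class of Liu, Han and Zhang is $\mathcal S(q,s,M,M)$.

**Theorem 5.1 (Parameter estimation).** *Let $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$. Suppose that either*

- *$\Theta\in\mathcal T(q,s,K,V)$ and $r_n\le cV$, or*
- *$\Theta\in\mathcal S(q,s,K,V)$.*

*Then, with probability at least $1-d^{-2}$,*
$$\|\widehat\Theta-\Theta\|_2\le\|\widehat\Theta-\Theta\|_1\le C\,(KV)^{1-q}\,s\,\Big(\frac{\log d}n\Big)^{(1-q)/2}.$$

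Since $V\ge\sqrt{2/\pi}$, the condition $r_n\le cV$ holds whenever the bound is small. Taking $K=V=M$ in the second case gives the rate of Liu, Han and Zhang. Taking $q=0$, $V=M$ and $K$ bounded gives the rate of Zhao and Liu. The estimator uses none of $q,s,K,V$.

For the graph, put $\mu_{ab}=\min\{\omega_a\omega_b,\ \nu_a\|\theta_b\|_1,\ \nu_b\|\theta_a\|_1\}$.

**Theorem 5.2 (Graph recovery).** *Let $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$. Suppose that each column of $\Theta$ has at most $s$ nonzero entries and that $s\|\Theta\|_2\lambda\le c$. With probability at least $1-d^{-2}$, we have $|\widetilde\Theta_{ab}-\Theta_{ab}|\le C\mu_{ab}\lambda$ for all $a,b$, and $\widehat G\subseteq G$. On the same event, $\widehat G$ contains every edge with $|\Theta_{ab}|>C\mu_{ab}\lambda$.*

Suppose that all nonzero entries exceed a large multiple of $M^2\lambda$, as Liu, Han and Zhang assume. Then the number $s$ of nonzero entries in any column satisfies $sM\lambda\le c$. Also $\mu_{ab}\le M^2$. So Theorem 5.2 gives $\widehat G=G$ under their condition, up to the constant.

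**Example.** Take a rooted tree of depth $D$ in which each internal vertex has $b\ge8$ children. Let $\Sigma_{ij}=(2/\sqrt b)^{\operatorname{dist}(i,j)}$. Then $s\asymp b$ and $\Theta_{jj}\le10$. Because the graph is bipartite, $\|\Theta\|_2\le2\max_j\Theta_{jj}\le20$, and Lemma 3.2 gives $\nu_j\le\omega_j\le20$. On the other hand, $M\asymp\sqrt s$ and $\|\Sigma\|_2\ge2^D$, so the condition number is unbounded. The guarantees compare as follows.

| Result | Spectral norm error | Detectable edge size |
|---|---|---|
| Liu, Han and Zhang (2013) | $s^2\lambda$ | $s\lambda$ |
| Zhao and Liu (2014) | $s^{3/2}\lambda$ | – |
| Theorems 5.1 and 5.2, for $s\lambda\le c$ | $s\lambda$ | $\lambda$ |

The next theorem shows that neither factor in $KV$ can be reduced. It applies to all estimators, whether or not they are based on ranks. Put $m_*=1$ if $V=K$, and $m_*=V^6/K^4$ if $V>K$.

**Theorem 5.3 (Lower bound).** *There is a numerical constant $K_0$, and for each $\kappa\in(0,1)$ there are constants $c_\kappa,d_\kappa>0$, for which the following holds. Let $d\ge d_\kappa$ and $K_0\le K\le V\le K^2$, and suppose that*
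$$s\ge16m_*K^q,\qquad m_*\,s^2(KV\lambda)^{-2q}\le d^{1-\kappa},\qquad r_n\le K^2/V.\tag{5.1}$$
*Then every estimator $\overline\Theta$ satisfies*
$$\sup\ \mathbb P\big(\|\overline\Theta-\Theta\|_2>c_\kappa r_n\big)\ge\tfrac34,$$
*where the supremum is over transelliptical distributions with $\Theta\in\mathcal S(q,s,K,V)$.*

Under these conditions, $r_n$ is the minimax rate over both $\mathcal S(q,s,K,V)$ and $\mathcal T(q,s,K,V)$. Indeed, Theorem 5.1 applies if $r_n\le cV$, and otherwise the zero matrix has error at most $K\le r_n/c$.

For $V=K=M$, the theorem shows that $s(M^2\lambda)^{1-q}$ is the minimax rate over the class of Liu, Han and Zhang. The last condition in (5.1) then says only that this rate is below the trivial bound $M$. For $V\gg K$, the theorem rules out the rate $s(K^2\lambda)^{1-q}$.

**Remark 5.4.** Gaussian data are easier on the same class. If $\widehat\Sigma$ is the second moment matrix of a sample from $N_d(0,\Sigma)$, Bernstein's inequality gives $\|\widehat\Sigma\Theta-I\|_{\max}\le C\sqrt M\lambda$ with high probability. The CLIME solution $B$ at this tuning level satisfies
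$$B-\Theta=\Theta(\widehat\Sigma B-I)+(I-\Theta\widehat\Sigma)B,$$
so its entrywise error is $O(M^{3/2}\lambda)$. The argument of Cai, Liu and Luo (2011) then gives the rate $s(M^{3/2}\lambda)^{1-q}$. Thus transelliptical modeling costs a power of $M$ in the worst case.

## 6 Discussion

We have replaced the two $\ell_1$ norms in the rank-based CLIME rate by a spectral norm and a sign standard deviation, and shown that the resulting rate is sharp.

The lower bound covers $K\le V\le K^2$, and for $V>K$ it needs $s$ to be at least polynomial in $V$. We do not know the minimax rate when $V\ll K$, or when $K$ is bounded and $V$ diverges. We do not claim that the condition $s\|\Theta\|_2\lambda\le c$ is necessary for graph recovery. The constants $A_1$ and $A_2$ are not optimized and would need calibration in practice.

## A Proofs

### A.1 Proof of Lemma 3.2

The Taylor coefficients of $\arcsin$ are nonnegative, so the Schur product theorem gives $T\succeq\frac2\pi\Sigma$. Part 1 follows from $\theta_j^T\Sigma\theta_j=\Theta_{jj}\ge1$ and $\Sigma\succeq I/\|\Theta\|_2$.

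We use Theorem 1(i) of Chen, Dafnis and Paouris (2015). It states that if a Gaussian vector has standard normal coordinates and covariance at most $\operatorname{diag}(p_i)$, then
$$\mathbb E\prod_iF_i(Y_i)\le\prod_i\big(\mathbb EF_i(Y_i)^{p_i}\big)^{1/p_i}$$
for all measurable $F_i\ge0$. So if $\Sigma_{J,J}\preceq\operatorname{diag}(p_i)$ and $a$ is supported on $J$, then
$$\mathbb Ee^{a^T\varepsilon}\le\prod_i\cosh(p_ia_i)^{1/p_i}\le\exp\Big(\tfrac12\sum_ip_ia_i^2\Big).$$
The usual subgaussian moment bounds follow:
$$\mathbb E(a^T\varepsilon)^2\le\sum_ip_ia_i^2,\qquad \mathbb E(a^T\varepsilon)^4\le16\Big(\sum_ip_ia_i^2\Big)^2.\tag{A.1}$$
Hence $\nu(u)\le\omega(u)$.

The choice $p_i=\|\Sigma\|_2$ is admissible in Definition 3.1. So is $p_i=(|\Sigma||u|)_i/|u_i|$, because $2|x_ix_k|\le x_i^2|u_k/u_i|+x_k^2|u_i/u_k|$. The second choice gives $\omega(u)^2\le|u|^T|\Sigma||u|\le\|u\|_1^2$. This proves part 2.

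For part 3, note that sign changes do not affect $\omega_j$. If the off-diagonal entries of $\Theta$ are nonpositive, then $\Sigma$ has nonnegative entries and $|\theta_j|=2\Theta_{jj}e_j-\theta_j$. Therefore $\omega_j^2\le|\theta_j|^T\Sigma|\theta_j|=4\Theta_{jj}^2-3\Theta_{jj}$. □

### A.2 Proof of Lemma 3.3

We expand in Schur powers, a technique used for the sine transform by Wegkamp and Zhao (2016). Write $1-\sqrt{1-x^2}=\sum_{l\ge1}c_lx^{2l}$, where $c_l\ge0$ and $\sum_lc_l=1$. Then
$$R:=\mathbf 1\mathbf 1^T-W=\sum_lc_l\Sigma^{\circ2l}$$
is a correlation matrix.

We first show that $T\circ R\preceq3T$. We have $T\circ R=\frac2\pi F(\Sigma)$ entrywise, with $F(x)=(1-\sqrt{1-x^2})\arcsin x$. Moreover,
$$F'(x)=\frac1{\sqrt{1-x^2}}-1+\frac{x\arcsin x}{\sqrt{1-x^2}}=\sum_{l\ge1}(a_l+b_l)x^{2l},\qquad a_l=\frac{(2l-1)!!}{(2l)!!},\quad b_l=\frac{(2l-2)!!}{(2l-1)!!}.$$
The ratio $b_l/a_l$ equals 2 at $l=1$. Passing from $l$ to $l+1$ multiplies it by $2l(2l+2)/(2l+1)^2<1$. Since the $a_l$ are the Taylor coefficients of $\arcsin'$, the function $3\arcsin-F$ has nonnegative Taylor coefficients. The claim follows from the Schur product theorem.

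Let $r$ be the $k$th column of $R$. Since $R_{kk}=1$, we have $rr^T\preceq R$, and so
$$\nu(v\circ r)^2=v^T(T\circ rr^T)v\le v^T(T\circ R)v\le3\nu(v)^2.$$
As $g_{e_k,v}=\varepsilon_k\,(v-v\circ r)^T\varepsilon$, we get $\|g_{e_k,v}\|\le(1+\sqrt3)\nu(v)$. Linearity in $u$ gives the first inequality.

For the second, let $\eta\sim N_d(0,R)$ be independent of $\varepsilon$. Then
$$g_{u,v}=(u^T\varepsilon)(v^T\varepsilon)-\mathbb E_\eta\big[((u\circ\eta)^T\varepsilon)\,((v\circ\eta)^T\varepsilon)\big].$$
By (A.1), $\mathbb E(u^T\varepsilon)^4\le16\omega(u)^4$. Since $\mathbb E\eta_i^2\eta_k^2\le3$, we also have $\mathbb E((u\circ\eta)^T\varepsilon)^4\le48\omega(u)^4$. The Jensen and Cauchy–Schwarz inequalities give $\|g_{u,v}\|\le(4+\sqrt{48})\,\omega(u)\omega(v)$. □

### A.3 Proof of Theorem 5.1

Write $\Delta=\widehat S-\Sigma$, $\rho_j=\rho(\theta_j)$ and $\mathcal V=\{e_1,\dots,e_d,\theta_1,\dots,\theta_d\}$. We need two lemmas.

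**Lemma A.1.** *For a large enough numerical constant $A_1$, the following hold with probability at least $1-d^{-2}$, for all $u,v\in\mathcal V$ and all $j$:*
$$|u^T\Delta v|\le C\lambda\big(\|g_{u,v}\|+\lambda\|u\|_1\|v\|_1\big),\qquad \big|\|g_{u,v}\|_n-\|g_{u,v}\|\big|\le C\lambda\|u\|_1\|v\|_1,\tag{A.2}$$
$$|\rho_j-\nu_j|\le C\lambda\|\theta_j\|_1,\qquad\|\Delta\|_{\max}\le A_1\lambda,\qquad\|\Delta\theta_j\|_\infty\le A_1\lambda\rho_j.\tag{A.3}$$

*Proof.* Let $|g|\le b$. Bernstein's inequality for U-statistics (Hoeffding, 1963, Section 5) gives
$$|\mathbb U_ng-\mathbb Eg|\le C(\lambda\|g\|+\lambda^2b)$$
with probability at least $1-2d^{-9}$. Applied to $g^2$, it gives $|\|g\|_n^2-\|g\|^2|\le C(\lambda b\|g\|+\lambda^2b^2)$, and hence $|\|g\|_n-\|g\||\le C\lambda b$.

Apply both bounds to the kernels $g_{u,v}$, $\varepsilon_i\varepsilon_k$ and $|\theta_j^T\varepsilon|$. There are at most $6d^2$ of them, so the failure probability is at most $24d^{-7}\le d^{-2}$. On the resulting event, Taylor's theorem gives
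$$\big\|\Delta-\tfrac\pi2W\circ(\widehat T-T)\big\|_{\max}\le C\lambda^2.$$
This proves (A.2) and the first two parts of (A.3). Finally, Lemma 3.3 gives $\|\Delta\theta_j\|_\infty\le C\lambda(\nu_j+\lambda\|\theta_j\|_1)\le C\lambda\rho_j$. □

**Lemma A.2.** *Let $K\ge\|\Theta\|_2$ and $h_j=\widehat\beta_j-\theta_j$. On the event of Lemma A.1,*
$$\|h_j\|_1\le\tfrac52\|\theta_j\|_1,\qquad|\widehat\nu_j-\rho_j|\le4\|h_j\|_1.\tag{A.4}$$
*Moreover, every set $J$ with $|J|K\lambda\le1/(640A_1)$ satisfies*
$$\|h_j\|_1\le C\big(|J|K\nu_j\lambda+\|(\theta_j)_{J^c}\|_1\big).\tag{A.5}$$

*Proof.* Write $h=h_j$, $k=|J|$ and $b=\|(\theta_j)_{J^c}\|_1$. By (A.3), the pair $(\theta_j,\rho_j)$ is feasible in (4.1). Also $\rho(\cdot)\le2\|\cdot\|_1$. Therefore
$$\|\widehat\beta_j\|_1+\widehat\nu_j/4\le\|\theta_j\|_1+\rho_j/4,\qquad\widehat\nu_j\ge\rho(\widehat\beta_j)\ge\rho_j-2\|h\|_1.$$
These inequalities give (A.4). They also give $\|\widehat\beta_j\|_1\le\|\theta_j\|_1+\|h\|_1/2$. Splitting the norms over $J$ and $J^c$ yields $\|h\|_1\le4\|h_J\|_1+4b$.

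If $\|h\|_1\le8b$, we are done. Otherwise $\|h\|_1\le8\sqrt k\|h\|_2$. Since $\Sigma h=(\widehat S\widehat\beta_j-e_j)-\Delta\theta_j-\Delta h$, we have $\|\Sigma h\|_\infty\le A_1\lambda(2\rho_j+5\|h\|_1)$. Thus
$$\|h\|_1^2\le64kK\,h^T\Sigma h\le64A_1kK\lambda\,\|h\|_1\,(2\rho_j+5\|h\|_1).$$
The condition on $J$ now gives $\|h\|_1\le256A_1kK\lambda\rho_j$.

By Lemma 3.2, $\|\theta_j\|_1\le(\pi kK/2)^{1/2}\nu_j+b$. So (A.3) gives $\rho_j\le C(\nu_j+b)$, and (A.5) follows. □

*Proof of Theorem 5.1.* Put $t=KV\lambda$ and $J=\{i:|\Theta_{ij}|>t\}$. Then $|J|\le st^{-q}$, so $|J|K\lambda\le r_n/V$. Also $\|(\theta_j)_{J^c}\|_1\le st^{1-q}=r_n$.

If $r_n\le cV$, then (A.5) gives $\|h_j\|_1\le Cr_n$. If $r_n>cV$ and $\|\Theta\|_1\le V$, then (A.4) gives the same bound. Finally, $\|\widehat\Theta-\Theta\|_1\le2\|\widehat B-\Theta\|_1$, and the spectral norm of a symmetric matrix is at most its $\ell_1$ norm. □

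### A.4 Proof of Theorem 5.2

Work on the event of Lemma A.1, with $K=\|\Theta\|_2$. Lemma 3.2 gives $\lambda\|\theta_j\|_1^2\le\frac\pi2sK\lambda\,\nu_j^2$. Apply Lemma A.2 with $J$ equal to the support of $\theta_j$. For small enough $c$, we obtain for all $j$
$$\sqrt\lambda\,\|\theta_j\|_1\le\nu_j,\qquad\|h_j\|_1\le\nu_j,\qquad\rho_j,\widehat\nu_j\in[\nu_j/2,\,2\nu_j].\tag{A.6}$$

Put $\sigma_{ab}=\|g_{\theta_a,\theta_b}\|$. Direct expansion gives
$$\widetilde\Theta_{ab}-\Theta_{ab}=-\theta_a^T\Delta\theta_b-\theta_a^T\Delta h_b-h_a^T(\widehat S\widehat\beta_b-e_b).$$
By (A.2), (A.3), (A.6) and the constraint in (4.1),
$$|\widetilde\Theta_{ab}-\Theta_{ab}|\le C\lambda(\sigma_{ab}+\nu_a\nu_b).\tag{A.7}$$

Next we compare $\widehat\sigma_{ab}$ with $\sigma_{ab}$ in three steps.

- Replacing $\widehat W$ by $W$ changes $\widehat\sigma_{ab}$ by at most $C\lambda\|\widehat\beta_a\|_1\|\widehat\beta_b\|_1\le C\nu_a\nu_b$.
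- We have $g_{\widehat\beta_a,\widehat\beta_b}-g_{\theta_a,\theta_b}=g_{h_a,\theta_b}+g_{h_b,\theta_a}+g_{h_a,h_b}$. The last term is at most $\nu_a\nu_b$ in absolute value. By (A.2) and Lemma 3.3, $\|g_{h_a,\theta_b}\|_n\le\|h_a\|_1\max_k\|g_{e_k,\theta_b}\|_n\le C\nu_a\nu_b$. The middle term is bounded in the same way.
- By (A.2), $|\|g_{\theta_a,\theta_b}\|_n-\sigma_{ab}|\le C\nu_a\nu_b$.

Hence $|\widehat\sigma_{ab}-\sigma_{ab}|\le C\nu_a\nu_b$. It follows that $\widehat\sigma_{ab}+\widehat\nu_a\widehat\nu_b$ lies between two numerical multiples of $\sigma_{ab}+\nu_a\nu_b$.

Choose $A_2$ so that the threshold in (4.2) dominates the right side of (A.7). Then no false edge is selected. Lemmas 3.2 and 3.3 give $\sigma_{ab}+\nu_a\nu_b\le12\mu_{ab}$, which proves the remaining claims. □

### A.5 Proof of Theorem 5.3

Apart from the parameters of the theorem, the notation in this subsection is local. The prior attaches one unknown bit to each row of a sparse random matrix, following Cai and Zhou (2012). We compare signs with randomly erased observations, in the spirit of Polyanskiy and Wu (2017). The effect of erasures on covariance estimation is studied by Lounici (2014).

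**Step 1: Reduction to signs.** It suffices to bound the Bayes error, under a finitely supported prior on $\Sigma$, of randomized estimators that see only the signs of $Y_1,\dots,Y_n\sim N_d(0,\Sigma)$.

To see this, let $R_i$ be uniform on $(0,1)$ and $a_{jl}$ uniform on $(1,2)$, all independent. For $\alpha>0$, set
$$X_{ij}=\sum_{l=1}^na_{jl}\,t_{ij}^{2l-1},\qquad t_{ij}=R_i\operatorname{sign}(Y_{ij})|Y_{ij}|^\alpha .$$
Given the $a_{jl}$, each $X_{ij}$ is the image of $R_i^{1/\alpha}Y_{ij}$ under an increasing bijection of $\mathbb R$ that does not depend on $i$. So the $X_i$ form a transelliptical sample with latent matrix $\Sigma$.

Now condition instead on the $R_i$ and $Y_i$. The data columns are independent, and column $j$ is the image of a uniform vector on a cube under the matrix $[t_{ij}^{2l-1}]_{i,l}$. As $\alpha\to0$, this matrix converges to $[(R_i\operatorname{sign}Y_{ij})^{2l-1}]_{i,l}$, which is almost surely invertible by the Vandermonde formula. The conditional laws therefore converge in total variation. By dominated convergence, so do the unconditional laws.

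The limiting data can be simulated from the signs without knowing $\Sigma$. A supremum dominates an average, so the reduction follows.

**Step 2: One block.** Put $\gamma=V/K$ and $\sigma^2=C_1/K\le1$, where the numerical constant $C_1\ge17$ is fixed in Step 3. Let $m=0$ if $V=K$, and $m=\lceil\gamma^6\sigma^{-4}\rceil$ otherwise. In both cases $m+1\le m_*$.

A block is an array $(Y_{il})$ with $0\le i\le m$ and $0\le l\le7$. It is built from a vector $z=(z_0,\dots,z_m)$ and independent standard normal variables $U_l,U_l',\eta_{il}$:
$$Y_{0l}=U_l,\qquad Y_{il}=U'_l+\sigma\eta_{il}\quad(i,l\ge1),\qquad Y_{i0}=\sigma z_i-\sum_{l=1}^7Y_{il}\quad(i\ge0).$$

We describe $z$ through new coordinates $\zeta=Pz$. If $m>0$, let $\bar z=m^{-1}\sum_{i\ge1}z_i$ and $\zeta=(\zeta_0,\zeta_1,\zeta_\perp)$, where
$$\zeta_0=z_0,\qquad\zeta_1=\gamma\bar z-z_0,$$
and $\zeta_\perp$ lists the coordinates of $(z_i-\bar z)_{i\ge1}$ in an orthonormal basis of $\mathbf 1^\perp$. Define
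$$Q=\begin{pmatrix}0&1\\1&1\end{pmatrix}\oplus\frac{\gamma^2}mI_{m-1},\qquad\text{so that}\qquad P^TQP=\operatorname{diag}\Big(-1,\frac{\gamma^2}m,\dots,\frac{\gamma^2}m\Big).\tag{A.8}$$
The identity follows from $2\zeta_0\zeta_1+\zeta_1^2=\gamma^2\bar z^2-z_0^2$. Thus $Q$ is diagonal in the coordinates $z$, which will keep $\Theta$ sparse. At the same time $Q_{00}=0$, which will make the coupling of two blocks hard to detect.

If $m=0$, take $\zeta=\zeta_0=z_0$, $P=1$ and $Q=-1$, and ignore the absent variables below. In both cases $\|Q\|_2\le2$ and $|Q_{00}|\le1/\gamma$.

**Step 3: The prior.** For a small constant $c_1\le1/128$ depending on $\kappa$, put
$$t=KV\lambda,\qquad\delta=c_1V\lambda,\qquad k=\Big\lfloor\frac s{16t^q}\Big\rfloor,\qquad N=\Big\lfloor\frac d{32(m+1)}\Big\rfloor.$$
The conditions (5.1) imply $t\le K$, $k\ge1$ and $\gamma k\delta\le c_1$. For large $d$ they also imply $N\ge k^2d^\kappa/64\ge k$.

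Draw a bipartite graph $\mathcal G$ with $N$ left and $3N$ right vertices as follows. Each left vertex in turn picks $k$ neighbors, one at a time. Each pick is uniform among the right vertices that are not yet its neighbors and have degree below $k$. At most $N$ right vertices have degree $k$, so there are always at least $N$ choices.

Let $A$ be the adjacency matrix of $\mathcal G$. Independently draw $x$ uniformly from $\{\pm1\}^N$. Let $A_x$ be $A$ with the edges at each left vertex $a$ multiplied by $x_a$.

There are matrices $\Xi_a$, each a spectral function of $Q$, with $I\preceq\Xi_a\preceq(1+2k\delta)I$, such that
$$\Omega=\bigoplus_a\Xi_a-\delta A_x\otimes Q$$
is positive definite and $\Gamma=\Omega^{-1}$ has identity diagonal blocks. To prove this, diagonalize $Q$, which reduces the claim to scalar $Q$. Minimize the strictly convex and coercive function $\operatorname{tr}\Omega-\log\det\Omega$ over the diagonal of $\Omega$. At the minimum $\Gamma_{aa}=1$, and hence $\Xi_a\ge1$. The identity $(\Omega\Gamma)_{aa}=1$ then gives $\Xi_a\le1+2k\delta$.

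Place one block at each vertex, and let the vectors $\zeta$ of all blocks have joint law $N(0,\Gamma)$. Add independent standard normal variables to reach dimension $d$. The variances of all coordinates lie in $[1,17]$. Standardizing them gives $\Sigma$ and $\Theta$, and does not change any signs.

We check that $\Theta\in\mathcal S(q,s,K,V)$. Before standardization, the concentration matrix of the blocks is
$$\Theta_0+\sigma^{-2}\big[(I\otimes P)^T\Omega(I\otimes P)\big]\otimes\mathbf 1_8\mathbf 1_8^T.\tag{A.9}$$
Here $\Theta_0$ is the concentration matrix of the $Y_{il}$ with $l\ge1$, padded with zeros. Its nonzero blocks are identities or copies of $(\sigma^2I_m+\mathbf 1\mathbf 1^T)^{-1}$, so $\|\Theta_0\|_1\le2\sigma^{-2}$.

We have $\|P\|_2^2\le3$. The first two rows of $P$ have $\ell_\infty$ norm 1 and $\ell_1$ norm at most $2\gamma$. The projection onto $\mathbf 1^\perp$ has $\ell_1$ norm at most 2. Hence $\|P^T\Xi_aP\|_2\le C$ and $\|P^T\Xi_aP\|_1\le C\gamma$. Together with (A.8) and $k\delta\le1$, this gives
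$$\|\Theta\|_2\le C_1\sigma^{-2}=K,\qquad\|\Theta\|_1\le C_1\gamma\sigma^{-2}=V$$
for a suitable numerical $C_1$.

A column of $\Theta$ has at most $8(m+1)$ nonzero entries in its own block. By (A.8) it has at most $8k$ others, each of size at most $K\delta\le t$. Therefore
$$\sum_i|\Theta_{ij}|^q\le8m_*K^q+8kt^q\le s.$$

**Step 4: Comparison with erasures.** Consider one block with $\zeta\sim N(0,I)$, and let $\mathcal Z$ be its array of signs. Put $p_0=C_2\sigma^2$ and $p_1=p_0/\gamma^2$, where $C_2\ge1$ is a large numerical constant. Take $K_0$ large enough that $p_0\le1$.

Let $O$ be a random set of coordinates, independent of the block. It always contains $\zeta_\perp$. For $i=0,1$, it contains $\zeta_i$ when a single uniform variable on $(0,1)$ is at most $p_i$. We claim that every square integrable function $L(\zeta)$ satisfies
$$\mathbb E\big(\mathbb E[L\mid\mathcal Z]\big)^2\le\mathbb E_O\,\mathbb E\big(\mathbb E[L\mid\zeta_O]\big)^2.\tag{A.10}$$

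Revealing $\zeta_\perp$ can only increase the left side, so we condition on it. The block then depends on $\zeta$ through the two shifts
$$y_0=\sigma\zeta_0,\qquad y_1=\sigma\bar z=\sigma(\zeta_0+\zeta_1)/\gamma.$$
Let $\phi$ be a function of $\mathcal Z$. Put $f=\mathbb E[\phi\mid y_0,y_1]$ and $f_2=\mathbb E[\phi^2\mid y_0,y_1]$.

Let $\tau=\sigma(1+\max|\eta_{il}|)$, with $\tau=\sigma$ if $m=0$. For $u\in\mathbb R^7$ define
$$\psi_l(u)=\frac{(|u_l|-\tau)_+}{\max\{\tau,\ \sum_{l'}(|u_{l'}|-\tau)_+\}},\qquad w=\sum_l\psi_l,\qquad D=\sum_l(\partial_l\psi_l-u_l\psi_l).$$
Then $0\le w\le1$, and $w(u)=1$ when $\|u\|_\infty\ge2\tau$. The denominator of $\psi_l$ is at least $\|u\|_\infty/2$. So $|D(u)|\le14/\|u\|_\infty+\|u\|_\infty$, which is square integrable under $N(0,I_7)$.

Let $f^*=\mathbb E[\phi\,w(U)w(U')\mid y_0,y_1]$. By Cauchy–Schwarz,
$$(f-f^*)^2\le Cf_2\,\mathbb E\tau^7\le Cf_2\,\sigma^7\log^{7/2}(m+2)\le Cf_2\,\sigma^2/\gamma^2.$$
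The last step uses $\gamma\le K=C_1\sigma^{-2}$.

Next we differentiate $f^*$. On each half-line $\pm U'_l>\tau$, the signs of $Y_{1l},\dots,Y_{ml}$ are constant. There $\phi$ depends on $(y_1,U'_l)$ only through $y_1-U'_l$. The weight $\psi_l$ is absolutely continuous in $u_l$ and vanishes off these half-lines. So the integral over each half-line is a convolution, and its derivative in $y_1$ can be placed on $\psi_l$ times the normal density. Summing over $l$, and arguing likewise for $y_0$, gives
$$\partial_{y_1}f^*=\mathbb E[\phi\,w(U)D(U')\mid y_0,y_1],\qquad\partial_{y_0}f^*=\mathbb E[\phi\,D(U)w(U')\mid y_0,y_1].$$
Both derivatives have square at most $Cf_2$.

Apply the Gaussian Poincaré inequality to $f^*$, once in $(\zeta_0,\zeta_1)$ and once in $\zeta_1$ alone. Together with the bound on $f-f^*$, this gives, for large $C_2$,
$$\operatorname{Var}f\le\tfrac12p_0\,\mathbb E\phi^2,\qquad\mathbb E\big(f-\mathbb E[f\mid\zeta_0]\big)^2\le\tfrac12p_1\,\mathbb E\phi^2.$$

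Write $L_0=\mathbb E[L\mid\zeta_0]-\mathbb EL$ and $L_1=L-\mathbb E[L\mid\zeta_0]$. Take $\phi=\mathbb E[L\mid\mathcal Z]-\mathbb EL$. Then
$$\mathbb E\phi^2=\mathbb E[(L_0+L_1)f]\le(\mathbb E\phi^2)^{1/2}\big(p_0\mathbb EL_0^2+p_1\mathbb EL_1^2\big)^{1/2}.$$
The right side of (A.10) equals $(\mathbb EL)^2+p_0\mathbb EL_0^2+p_1\mathbb EL_1^2$, so the claim is proved.

**Step 5: The second moment.** Let $\mathbb P_0$ be the law of the sign data when $\Gamma=I$. Let $\mathbb P_x$ be their law given $x$, averaged over $\mathcal G$.

Inequality (A.10) compares two positive semidefinite operators on $L^2$. Such comparisons are preserved by tensor products, so it extends to all blocks and observations, with independent sets $O$. We also use the Gaussian identity
$$\int\frac{\varphi_{I+H}\,\varphi_{I+H'}}{\varphi_I}=\det(I-HH')^{-1/2}\qquad(\|H\|_2,\|H'\|_2<1),$$
where $\varphi_\Gamma$ is the $N(0,\Gamma)$ density.

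Let $H$ be the restriction of $\Gamma-I$ to the coordinates $\zeta_0,\zeta_1$ of all blocks. Let $H_\perp$ be its restriction to one fixed coordinate of $\zeta_\perp$ in all blocks. Then $\Gamma-I$ is the direct sum of $H$ and $m-1$ copies of $H_\perp$. With primes referring to an independent graph $\mathcal G'$, we obtain
$$\mathbb E_0\Big(\frac{d\mathbb P_x}{d\mathbb P_0}\Big)^2\le\mathbb E_{\mathcal G,\mathcal G'}\Big[\det(I-H_\perp H_\perp')^{-(m-1)/2}\ \mathbb E_O\det(I-H_OH_O')^{-1/2}\Big]^n.\tag{A.11}$$
Here $H_O$ is the principal submatrix on the revealed coordinates.

Put $v=4\gamma\delta$. Let $B$ be the off-diagonal part of $\sum_{\ell\ge1}v^\ell A^\ell$, so that $\|B\|_1\le1/8$. We claim that, for blocks $a,b$ and $i,j\in\{0,1\}$,
$$|H_{ai,bj}|\le\frac{B_{ab}}{2\gamma},\qquad|H_{a0,b0}|\le\frac{B_{ab}}{2\gamma^2},\qquad|(H_\perp)_{ab}|\le\frac\gamma mB_{ab}.\tag{A.12}$$
All left sides vanish for $a=b$. For $a\ne b$, expand $\Omega^{-1}$ in a Neumann series around $\bigoplus_a\Xi_a$. A walk of length $\ell$ contributes at most $(2\delta)^\ell=v^\ell/(2\gamma)^\ell$ to an entry of $H$, and at most $(\delta\gamma^2/m)^\ell$ to $H_\perp$. This covers every term except $\ell=1$ in the middle bound. For that term,
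$$\delta\,|(\Xi_a^{-1}Q\Xi_b^{-1})_{00}|\le\delta(|Q_{00}|+8k\delta)\le2\delta/\gamma=v/(2\gamma^2).$$

Put $\Phi=\sum_{j\ge1}\operatorname{tr}[(BB')^j]$. Expanding the log determinant shows that the first factor in the bracket of (A.11) is at most $\exp(\gamma^2\Phi/m)\le\exp(p_1^2\Phi)$.

For the second factor, let $\alpha,\beta$ index the coordinates of $H$. Let $o_\alpha$ be the indicator of $\alpha\in O$, and let $p_\alpha$ be its mean. Then
$$-\log\det(I-H_OH'_O)\le\sum_{\alpha,\beta}o_\alpha o_\beta F_{\alpha\beta},\qquad F_{\alpha\beta}=|H_{\alpha\beta}|\sum_{j\ge1}\big[|H'|(|H||H'|)^{j-1}\big]_{\beta\alpha}.$$
We have $F_{\alpha\beta}\le|H_{\alpha\beta}|$. So $F$ vanishes within blocks, and its row and column sums are at most $1/8$.

Assign each block independently to one of two sides. Jensen's inequality over this assignment bounds $\mathbb E\exp(\frac12\sum o_\alpha o_\beta F_{\alpha\beta})$ by the average of $\mathbb E\exp(2\sum' o_\alpha o_\beta F_{\alpha\beta})$. In $\sum'$, the index $\alpha$ lies on the first side and $\beta$ on the second. Now use $\mathbb Ee^Z\le e^{2\mathbb EZ}$ for $0\le Z\le1$, block by block, on the first side and then on the second. This gives
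$$\mathbb E_O\det(I-H_OH_O')^{-1/2}\le\exp\Big(8\sum_{\alpha,\beta}p_\alpha p_\beta F_{\alpha\beta}\Big).$$

By the first two bounds in (A.12) and $p_0=\gamma^2p_1$, the term $j=1$ contributes at most $p_1^2\operatorname{tr}(BB')$ to this sum. Each term $j\ge2$ contributes at most
$$p_0^2\gamma^{-2j}\operatorname{tr}[(BB')^j]\le p_1^2\operatorname{tr}[(BB')^j].$$
Altogether,
$$\mathbb E_0(d\mathbb P_x/d\mathbb P_0)^2\le\mathbb E\exp(9np_1^2\Phi).\tag{A.13}$$

**Step 6: Counting cycles.** Form the multigraph with the edges of $\mathcal G$ and $\mathcal G'$, in which a common edge gives a cycle of length two. Then $\Phi$ is the sum of $v^{\text{length}}$ over closed walks that alternate between segments in $\mathcal G$ and segments in $\mathcal G'$, each segment having distinct endpoints.

The edges of such a walk contain a cycle. Otherwise they would form a forest, and each segment would reduce to a nonempty path. Consecutive paths use edges of different graphs, so their concatenation would be a nonempty closed walk without backtracking. A forest has no such walk.

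Fix a cycle of length $\ell$, with adjacency matrix $A_{\mathcal C}$. This matrix has norm 2 and rank at most $\ell$. Let $R=(I-v(A+A'))^{-1}$, so that $\|R\|_2\le2$. A closed walk that uses every edge of the cycle takes at least $\ell$ steps on it. These walks therefore have total weight at most
$$\operatorname{tr}\big[(vRA_{\mathcal C})^\ell R\big]\le2\ell(4v)^\ell\le(8v)^\ell .$$
With $u=8v$, we conclude that $\Phi\le\Psi:=\sum_{\text{cycles}}u^{\text{length}}$. Note that $2ku\le1/2$.

Reveal the $2Nk$ edges in the order in which they were drawn. Let $\widetilde A$ be the current adjacency matrix of the multigraph. When $a$ picks $b$, the sum $\Psi$ grows by at most $u\pi_b$, where $\pi_b=\sum_{\ell\ge1}u^\ell(\widetilde A^\ell)_{ab}$. The matrix $\widetilde A$ has entries at most 2 and row sums at most $2k$. Hence $\pi_b\le4u$ and $\sum_b\pi_b\le4ku$.

Put $\Lambda=36np_1^2u^2$. The pick is uniform over at least $N$ vertices, so convexity gives
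$$\mathbb E\big[e^{9np_1^2u\pi_b}\mid\text{past}\big]\le1+\frac{\mathbb E[\pi_b\mid\text{past}]}{4u}(e^\Lambda-1)\le1+\frac kNe^\Lambda .$$
Multiplying over all edges bounds (A.13) by $\exp(2k^2e^\Lambda)$.

The definitions give $p_1u=32c_1C_1C_2\lambda$, so $\Lambda\le Cc_1^2\log d$. Choose $c_1$ so that $e^\Lambda\le d^{\kappa/2}$. Since $N\ge k^2d^\kappa/64$, for large $d$ we obtain
$$\mathbb E_0(d\mathbb P_x/d\mathbb P_0)^2\le e^{N/16}\qquad\text{for every }x.\tag{A.14}$$

**Step 7: Conclusion.** Select the variable $Y_{01}$ from each block; it has variance one. Consider the submatrix of $\Theta$ on these variables, with rows from the left blocks and columns from the right blocks. By (A.8) and (A.9), its vector of row sums is $\sigma^{-2}\delta k\,x$.

Let $\bar x$ be the signs of the corresponding row sums of $\overline\Theta$. These row sums have Euclidean error at most $\sqrt{3N}\,\|\overline\Theta-\Theta\|_2$. So if $\|\overline\Theta-\Theta\|_2\le\sigma^{-2}\delta k/4$, then $\bar x$ and $x$ differ in at most $N/4$ places.

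If the data had law $\mathbb P_0$, independently of $x$, this last event would have probability at most $e^{-N/8}$ by Hoeffding's inequality. By Cauchy–Schwarz and (A.14), its probability under the prior is at most
$$(e^{N/16}e^{-N/8})^{1/2}=e^{-N/32}\le\tfrac14$$
for large $d$. Finally,
$$\sigma^{-2}\delta k=\frac{c_1kt}{C_1}\ge\frac{c_1r_n}{32C_1}.$$
Together with Step 1, this proves the theorem. □
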